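\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cM{\mathcal{M}}
\def\cMJ{\mathcal{M}_{\rm joint}}
\def\Ssp{\hat S_{\rm split}}
\def\Spo{\hat S_{\rm pool}}

\title{Distribution-free screening of spatially variable genes under arbitrary dependence costs one slice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error guarantees for screening spatially variable genes (SVGs) usually assume that a null gene is independent across spots. We assume only that it is stationary within each tissue slice, and allow any marginal distribution, any spatial autocorrelation and any dependence between genes. We determine what false discovery rate (FDR) control costs in this generality. Suppose that there are $L\ge2$ independent slices and $p$ genes, and that a fraction $p^{-\beta}$ of the genes have signal energy $2r\log p$ per slice. An oracle finds them when $Lr>\beta$. We prove that the sharp boundary for distribution-free screening is
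\[
(L-1)r+\min(r,b)=\beta,
\]
where $p^{b}$ counts the distinguishable positions of the spatial pattern. Regions of anatomical size have $b=0$, so exactly one slice is lost. Above the boundary, a shift procedure with finite-sample FDR control finds almost all SVGs without domain labels. Below it, no valid procedure does asymptotically better than ignoring the data, even if the domains are known and the noise is in fact independent and Gaussian. The lost slice is recovered if the null genes are stationary jointly, and two slices are then necessary and sufficient to attain the oracle boundary when the position of the domains is unknown.
\end{abstract}

\section{Introduction}

Spatial transcriptomics (ST) records the expression of thousands of genes at known positions in a tissue. Most analyses begin by screening for spatially variable genes (SVGs), which are then used to find and describe spatial domains. The genes wanted for this purpose are those whose distribution changes with anatomical position. A gene can look patterned without having this property. Neighboring spots share cells, clones and diffusing molecules, so expression forms patches whose positions are random. A test that compares a gene with a shuffled copy of itself responds to both kinds of pattern.

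A fully distribution-free screening method would therefore have to meet the following requirements:
\begin{itemize}
\item It needs no domain labels and no model for the counts.
\item It allows null genes to be autocorrelated, with unknown form and range.
\item It allows arbitrary co-expression, which is itself known to vary over a tissue \citep{bernstein2022}.
\item It combines evidence across slices.
\item It controls the false discovery rate (FDR) in finite samples.
\end{itemize}
We show that these requirements can be met together, and we find the signal strength needed to meet them.

In computational biology, the standard approach computes one $p$-value per gene against a null model without spatial correlation \citep{svensson2018,sun2020,zhu2021}. \citet{su2026} treat most such tests as quadratic forms and characterize the mean patterns that they detect. Our starting point is the MM-test of \citet{wang2026}. It targets differences between unknown domains rather than autocorrelation, handles multi-slice data, and chooses its threshold by pooling resampled knockoffs across genes. Its FDR guarantee is asymptotic and assumes independent spots, and no lower bound accompanies it.

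In statistics, the limits of FDR control for rare and weak signals \citep{donoho2004} are well understood when the null law is known \citep{arias2017,rabinovich2020}. When the features are independent, a nonparametric null can come at no first-order cost. \citet{arias2017} show this for symmetric nulls. \citet{ignatiadis2026}, building on \citet{barber2026}, obtain finite-sample control and oracle power for replicated measurements under group invariance. For a single stationary series or field, shift tests give valid inference \citep{harris2020,mrkvicka2021,liang2025}. To our knowledge, the limit of multiple testing has not been determined when both the autocorrelation and the dependence between features are unrestricted.

Table~\ref{tab:main} states our results. There are $L$ slices, the fraction of SVGs is $p^{-\beta}$, and each has energy $2r\log p$ per slice. The exponent $b$ is zero for regions that occupy a fixed fraction of the slice and positive for thin layers.

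\begin{table}[ht]
\centering\small
\caption{Signal needed to find almost all SVGs with $L\ge2$ slices (Theorem~\ref{thm:sharp}). The first three boundaries are sharp.}\label{tab:main}
\medskip
\begin{tabular}{ll}
\toprule
What is assumed of the null genes & Requirement\\
\midrule
Their law is known (oracle) & $Lr>\beta$\\
They are jointly stationary & $Lr>\beta$\\
Each is stationary & $(L-1)r+\min(r,b)>\beta$\\
Each is stationary; gene-wise $p$-values with BH & fails if $L\min(r,b)<\beta$\\
\bottomrule
\end{tabular}
\end{table}

The third line is the main result. It shows that screening on $L-1$ slices and validating on the last is optimal to first order. With a known null law the opposite holds, and joint analysis is more efficient than replication \citep{skol2006}. The last line shows that the usual workflow, one $p$-value per gene followed by the Benjamini--Hochberg (BH) procedure, cannot be repaired by better $p$-values. When $b=0$ it fails for every $r$ and $L$.

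Section~\ref{sec:motivation} explains why one slice is not enough. Section~\ref{sec:setup} defines the procedures, which are assembled from known ideas credited there. Section~\ref{sec:theory} gives their validity (Theorem~\ref{thm:fdr}), their power (Theorem~\ref{thm:power}), a finite-sample lower bound (Theorem~\ref{thm:lower}) and the sharp boundaries (Theorem~\ref{thm:sharp}). The lower bound is the main new argument. All proofs are in the appendices.

\section{Motivation}\label{sec:motivation}

\citet{wang2026} analyze 20 slices of the mouse brain atlas of \citet{ortiz2020}. Two features of that analysis guide our formulation. First, it involves both broad regions, such as the isocortex, and thin layers, such as the dentate gyrus. These turn out to have different limits. Second, some structures that were found with several slices were missed by every method with one. Once autocorrelation is allowed, a single slice is insufficient however strong the signal is.

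To state this, let the spots of a slice be $W=[m]^d$, where $[m]=\{1,\dots,m\}$, and let $n=m^d$. For $x\in\R^W$ and $c\in\Z^d$ put $(\tau_cx)(u)=x(u+c)$, with indices read modulo $m$. We call a random array on $W$ \emph{stationary} if it has the law of the restriction to $W$ of a strictly stationary field on $\Z^d$.

\begin{proposition}\label{prop:one}
Fix $S\subset[p]$, $v\in\R^W$ and $\Delta>0$. Under $\Pr_y$, a single slice has mean $\Delta\tau_yv$ for genes in $S$, mean zero for the other genes, and i.i.d.\ additive noise. Suppose that $\Pr(\hat S\ne\emptyset)\le q_0$ whenever all $p$ genes are jointly stationary. Then
\[
n^{-1}\sum_{y\in W}\Pr_y(\hat S\neq\emptyset)\le q_0 .
\]
\end{proposition}

Thus a single-slice method that detects a domain wherever it lies has FDR near one under some stationary law. What separates a domain from a random patch is that the domain reappears at the same place in another slice.

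\section{Model setup and the shift statistic}\label{sec:setup}

\subsection{Model setup}

Let $X_j^l\in\R^W$ be the expression of gene $j\in[p]$ in slice $l\in[L]$, after registration to common coordinates. The model $\cM$ consists of all laws under which the slices $(X_j^l)_{j\in[p]}$, $l\in[L]$, are independent. We test
\[
\mathbb H_{j0}:\quad X_j^l\text{ is stationary for every }l\in[L].
\]
The stationary law may depend on $j$ and $l$, and no moment or mixing condition is imposed. Let $S_0$ be the set of null genes and $S_1$ its complement. In the model of \citet{wang2026}, a gene with the same distribution in all domains belongs to $S_0$, and a gene whose mean differs between two domains of a slice belongs to $S_1$.

The submodel $\cMJ\subset\cM$ requires in addition that the vector field $(X_j^l)_{j\in S_0}$ be stationary for each $l$. The co-expression of null genes is then the same everywhere in a slice, but is otherwise arbitrary.

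Fix $q_0\in(0,1)$. For a possibly randomized selection $\hat S\subset[p]$, define
\[
{\rm FDR}=\Ex\frac{|\hat S\cap S_0|}{|\hat S|\vee1},\qquad
{\rm Power}=\Ex\frac{|\hat S\cap S_1|}{|S_1|\vee1}.
\]
A procedure is \emph{valid} on a model if ${\rm FDR}\le q_0$ under every law in that model.

\subsection{Shift statistic}

Let $L\ge2$, and call slices $1,\dots,L-1$ the training slices. Fix an integer $G\ge3$ and put
\[
k=\lfloor m/G\rfloor,\qquad W^\circ=\{k+1,\dots,m-k\}^d,\qquad \cA=\{0,\dots,k\}^d .
\]
Divide $W^\circ$ into $M$ fixed cells. Let $\Pi$ be the orthogonal projection of $\R^W$ onto the vectors that vanish off $W^\circ$, are constant on each cell and sum to zero. For $|c|_\infty\le k$, the vector $\Pi\tau_cx$ uses only the entries of $x$ in $W^\circ+c\subset W$, so no wrapping occurs.

Let $\hat\sigma_j>0$ be any scale computed from the training slices. The training score of gene $j$, and its mismatch with a shifted copy of the last slice, are
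\[
Z_j=\frac{\sum_{l<L}\|\Pi X_j^l\|^2}{2\hat\sigma_j^2\log p},\qquad
D_j(c)=\|\Pi X_j^{L-1}-\Pi\tau_cX_j^L\| .
\]
Draw $U$ uniformly from $\cA$, independently of the data. For $a\in\cA$ define
\[
P_j(a)=\frac{\#\{a'\in\cA:D_j(a'-U)\le D_j(a-U)\}}{|\cA|},\qquad
Y_j(a)=\frac{\|\Pi\tau_{a-U}X_j^L\|^2}{2\hat\sigma_j^2\log p}.
\]
The index $a=U$ is the true alignment, and the other indices serve as knockoffs. We write $P_j=P_j(U)$. It is small when the last two slices agree better at the true alignment than at most others. The trimmed window is that of \citet{harris2020} and \citet{mrkvicka2021}, and the random offset is the serial device of \citet{besag1989}.

\subsection{Specification of the cells via spatial information}

As in \citet{wang2026}, auxiliary information can come from coordinates or from histology. The cells need only be fine enough for the domains to be approximately unions of cells. We never need to know which unions.

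\begin{example}[Anatomical regions]\label{ex:region}
For each slice, $[0,1]^d$ is divided into finitely many Jordan measurable domains of positive volume, which do not depend on $p$. Spot $u$ belongs to the domain containing $u/m$, and $m\ge\log p$. The mean of each SVG is a nonconstant function of the domain. The cells form a regular grid of about $(\log p)^{1/2}$ boxes, so only coordinates are used.
\end{example}

\begin{example}[A thin layer]\label{ex:layer}
Let $d=2$. The layer $\Lambda$ consists of the spots at distance between $m/4$ and $m/4+w$ from the center of $W$. Here $w\to\infty$ and $(m/w)^2=p^{b+o(1)}$ with $b>0$. Each SVG has one mean on $\Lambda$ and another off it. A histology image supplies $M=o(\log p)$ cells, some union of which differs from $\Lambda$ in $o(|\Lambda|)$ spots.
\end{example}

\subsection{FDR control via shifts}

For $g,h\in\{0,\dots,G-1\}$ put $\alpha_h=q_0p^{-h/G}/(2G^2)$. Each procedure forms candidate sets $R$, together with estimates $\hat V$ of the number of null genes in them.
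\begin{enumerate}
\item \textbf{Split candidates.} For each $(g,h)$, let $C_g=\{j:Z_j\ge g/G\}$ and
\[
R_{gh}=\{j\in C_g:P_j\le\alpha_h\},\qquad \hat V_{gh}=\alpha_h|C_g| .
\]
\item \textbf{Pooled candidates.} For each $g$, let $R_g(a)=\{j:Z_j+Y_j(a)\ge g/G,\ P_j(a)\le\alpha_0\}$ and
\[
R_g=R_g(U),\qquad \hat V_g=|\cA|^{-1}\sum_{a\in\cA}|R_g(a)| .
\]
\item \textbf{Selection.} Accept a candidate if $\hat V\le q_0|R|/G^2$. Let $\Ssp$ be the union of the accepted split candidates, and $\Spo$ the union of the accepted pooled candidates.
\end{enumerate}
The split procedure has the two-stage form used by \citet{wasserman2009} and \citet{bogomolov2013}. The pooled procedure counts knockoffs across genes, as in \citet{wang2026} and \citet{barber2026}, and reuses the training data in the manner of \citet{barber2019}. The acceptance rule is a self-consistency condition of the kind studied by \citet{wangramdas2022}.

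\section{Theoretical properties of distribution-free screening}\label{sec:theory}

Limits are taken as $p\to\infty$, with $d$, $L$, $q_0$, $r>0$ and $\beta\in(0,1)$ fixed. Terms $o(1)$ are uniform over genes and shifts. Inequalities between measures hold setwise. We begin with validity, which needs no conditions.

\begin{theorem}\label{thm:fdr}
For all $m$, $p\ge2$, $L\ge2$ and $G\ge3$, and any cells and training scales, $\Ssp$ is valid on $\cM$ and $\Spo$ is valid on $\cMJ$.
\end{theorem}

To study power, consider laws in $\cM$ of the form
\begin{equation}\label{eq:work}
X_j^l=\mu_j^l\mathbf 1+\sigma_j(\Delta_jv_j^l+\xi_j^l),
\end{equation}
where the noise $\xi_j^l$ has mean zero and the pattern $v_j^l$ is a unit vector whose entries sum to zero. We assume $\Delta_j=0$ on $S_0$, $\Delta_j^2\ge2r\log p$ on $S_1$, and $s=|S_1|=p^{1-\beta+o(1)}$. Dependence between genes remains arbitrary. Write $v_j=v_j^L$ and
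\[
\Xi_j(c)^2=\sum_{l<L}\|\Pi\xi_j^l\|^2+\|\Pi\tau_c\xi_j^L\|^2,\qquad \rho_j(c)=\langle v_j,\tau_cv_j\rangle,
\]
\[
\varphi_j(\delta)=n^{-1}\#\{c:|c|_\infty\le k,\ \|\Pi(v_j-\tau_cv_j)\|\le\delta\}.
\]

\begin{condition}[Noise]\label{c:noise}
For each fixed $G$, $x\in(0,1]$ and $\delta>0$, and all $j$ and $|c|_\infty\le k$,
\[
\Pr\{\Xi_j(c)^2\ge2x\log p\}\le p^{-x+o(1)},\qquad
\Pr\{|\hat\sigma_j/\sigma_j-1|>\delta\}\le p^{-1+o(1)} .
\]
\end{condition}

\begin{condition}[Geometry]\label{c:geom}
The following hold uniformly over $j\in S_1$.
\begin{enumerate}
\item[(i)] There is $b\ge0$ such that $n^{-1}\#\{c\in W:\rho_j(c)\ge\theta\}=p^{-b+o(1)}$ for each fixed $\theta\in(0,1)$.
\item[(ii)] $\|v_j^{L-1}-v_j^L\|\to0$.
\item[(iii)] $e_G:=\limsup_p\max_{j,l}\|v_j^l-\Pi v_j^l\|$ tends to $0$ as $G\to\infty$.
\item[(iv)] If $b=0$, then $\lim_{\delta\downarrow0}\limsup_p\max_j\varphi_j(\delta)=0$ for all large $G$.
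\end{enumerate}
\end{condition}

Part (i) defines the \emph{resolution} $b$: a randomly placed copy of the pattern resembles the original with probability about $p^{-b}$. Part (ii) asks only two slices to share a pattern, so the domains may change through the tissue. Part (iii) says that the cells approximate the domains, and part (iv) excludes patterns that are unchanged by a positive fraction of the shifts.

\begin{proposition}\label{prop:cond}
Condition~\ref{c:noise} holds if $M=o(\log p)$ and either of the following is true.
\begin{enumerate}
\item[(a)] Each $\xi_j^l$ is Gaussian with covariance matrix at most $I$, and $\hat\sigma_j=\sigma_j$.
\item[(b)] The entries of each $\xi_j^l$ are independent, with variance $1+o(1)$ and uniformly bounded $\nu$th absolute moments. Every cell has at least $p^{c_1}$ spots, $n\le p^{c_2}$, and $\nu$ is large enough in terms of $c_1,c_2>0$. Moreover $\Delta_j^2=o(n)$, and $\hat\sigma_j^2$ is the sample variance of $X_j^1$ (or $1$ if that is zero).
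\end{enumerate}
If $v_j^{L-1}=v_j^L$, then Condition~\ref{c:geom} holds in Example~\ref{ex:region} with $b=0$, and in Example~\ref{ex:layer} with the stated $b$.
\end{proposition}

Case (a) allows autocorrelated noise. Case (b) allows overdispersed and zero-inflated counts with polynomial tails.

\begin{theorem}\label{thm:power}
Assume \eqref{eq:work}, Conditions~\ref{c:noise}--\ref{c:geom} and $L\ge2$. For every sufficiently large fixed $G$, the power of $\Ssp$ tends to one if $(L-1)r+\min(r,b)>\beta$, and the power of $\Spo$ tends to one if $Lr>\beta$.
\end{theorem}

Neither procedure takes $r$, $\beta$, $b$ or the patterns as input. We turn to the lower bound. Given laws $F_0,F_1$ on $\R^W$, the \emph{two-groups model} has independent genes, each belonging to $S_1$ with probability $\varepsilon$. The slices of a gene are i.i.d.\ from $F_1$ if it belongs to $S_1$, and from $F_0$ otherwise. The next theorem holds in finite samples and for arbitrary laws, including laws of counts.

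\begin{theorem}\label{thm:lower}
Let $F_0$ and $F_*$ be stationary laws, and let $F_1=(1-\delta)F'+\delta F''$ be a nonstationary mixture of two laws. Suppose that $0<\lambda\le\kappa\le\eta\le1/2$ and
\begin{equation}\label{eq:dom}
\lambda F'\le F_0,\qquad (1-\eta)(F_0+\kappa F')\le F_* .
\end{equation}
If $\varepsilon\le2^{-L}\kappa\lambda^{L-1}$, then every procedure that is valid on $\cM$ satisfies, in the two-groups model,
\[
{\rm Power}\le q_0(1-\eta)^{-L}+2L\delta .
\]
\end{theorem}

One can read $\lambda$ as the chance that the actual noise imitates the signal in one slice, and $\kappa$ as the chance that some other stationary field does. Only one of the $L$ factors in $\kappa\lambda^{L-1}$ is $\kappa$, and this is the lost slice.

The proof reproduces the two-groups data using almost only null genes. Some null genes show the pattern with probability $\kappa$ in each slice, and a few of them show it in every slice by coincidence. Many more show it in only some slices, which should expose the construction. We cancel this excess exactly by making other null genes slightly less likely than $F_0$ to resemble the pattern. A switch shared by all genes of a slice, and off with probability $\eta$, then makes each gene stationary.

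The \emph{Gaussian benchmark} is the two-groups model with $\varepsilon=p^{-\beta}$, $F_0=N(0,I)$ and $F_1=N(\Delta v,I)$, where $\Delta^2=2r\log p$. In it we may take $\hat\sigma_j=1$.

\begin{theorem}\label{thm:sharp}
Consider the Gaussian benchmark with $L\ge2$. Suppose that $M=o(\log p)$ and that the pattern $v$ satisfies Condition~\ref{c:geom}.
\begin{enumerate}
\item[(a)] If $(L-1)r+\min(r,b)>\beta$, the power of $\Ssp$ tends to one for all large $G$. If $(L-1)r+\min(r,b)<\beta$, every sequence of procedures valid on $\cM$ has $\limsup{\rm Power}\le q_0$.
\item[(b)] If $Lr>\beta$, the power of $\Spo$ tends to one for all large $G$. If $Lr<\beta$, every sequence of procedures with ${\rm FDR}\le q_0$ in the benchmark itself has $\limsup{\rm Power}\le q_0$.
\item[(c)] Let each gene receive a $p$-value that depends only on its own data and is valid under $\mathbb H_{j0}$ in $\cM$. If $L\min(r,b)<\beta$, the BH procedure at level $q_0$ has $\limsup{\rm Power}\le q_0$.
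\end{enumerate}
The negative statements hold even if $v$, $r$ and $\beta$ are known.
\end{theorem}

Power $q_0$ is attained by selecting all genes with probability $q_0$, so below each boundary the data are of no use. For anatomical regions, part (a) reads $(L-1)r>\beta$, the oracle boundary for $L-1$ slices. A thin layer costs less, because a random patch is less likely to fall on it, and costs nothing once $b\ge r$.

The lower bound in (a) does not rely on nonergodic null genes. In its proof, every null gene is, in each slice, either white noise or white noise plus randomly placed patches, with dependence of range less than $2m$. Part (b) locates the loss in co-expression that varies with position. Together with Proposition~\ref{prop:one}, it shows that on $\cMJ$ two slices are necessary and sufficient to reach the oracle boundary for regions of unknown position.

\section{Discussion}

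Finite-sample FDR control for SVGs needs no model for counts, autocorrelation or co-expression. The first-order price is at most one slice, and exactly one for anatomical regions. The guarantee must be obtained for a list of genes rather than gene by gene. A short list can be confirmed by modest evidence for each member, and modest evidence is all that a stationarity test can supply for a broad region.

Theorem~\ref{thm:lower} uses no geometry. It applies to any replicated experiment in which the null hypothesis contains two laws satisfying \eqref{eq:dom}, may use either in each replicate, and leaves the dependence between features unrestricted.

The results have several limitations. The last slice must be independent of the training slices, which is more credible for different specimens than for consecutive sections. Spots lie on a lattice. A spatial trend in sequencing depth counts as nonstationarity and must be removed beforehand. Our upper bound for thin layers uses auxiliary cells, and we do not determine the cost of learning such layers from expression alone. The boundaries are sharp in the exponent at the Gaussian benchmark, and the case of equality is not treated. The constants in the procedures are conservative, and we have not evaluated them on data.

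\appendix

\section{Proofs of Proposition~\ref{prop:one} and Theorem~\ref{thm:fdr}}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Extend $v$ periodically to $\Z^d$, and let $y$ be uniform on $W$. The field $\tau_yv$ is stationary. Hence all $p$ genes are jointly stationary under $n^{-1}\sum_y\Pr_y$, and the hypothesis applies to this law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Use the convention $0/0=0$. Either selected set $\hat S$ contains each of its accepted candidates, so
\[
\frac{|\hat S\cap S_0|}{|\hat S|\vee1}\le\sum_{R\text{ accepted}}\frac{|R\cap S_0|}{|R|}\le\frac{q_0}{G^2}\sum_R\frac{|R\cap S_0|}{\hat V}.
\]
Each procedure has at most $G^2$ candidates. It suffices to show that every ratio in the last sum has mean at most one.

Condition on the training slices, which leaves the law of slice $L$ unchanged. The array $(\Pi\tau_{a-U}X_j^L)_{a\in\cA}$ is a fixed function of
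\[
\big(X_j^L(u-U)\big)_{u\in W^\circ+\cA},
\]
and all the indices $u-U$ lie in $W$. If $j\in S_0$, stationarity shows that the conditional law of this array given $U$ does not depend on $U$. Hence $(P_j(a),Y_j(a))_{a\in\cA}$ is independent of $U$. On $\cMJ$, the same holds for the collection of these arrays over $j\in S_0$. By the definition of a rank, every gene satisfies
\begin{equation}\label{eq:rank}
\#\{a\in\cA:P_j(a)\le\alpha\}\le\alpha|\cA| .
\end{equation}
Thus $\Pr(P_j\le\alpha_h)\le\alpha_h$ for $j\in S_0$. Since $C_g$ is fixed by the conditioning, $\Ex|R_{gh}\cap S_0|\le\hat V_{gh}$. This settles the split procedure.

For the pooled procedure, $\hat V_g\ge|\cA|^{-1}\sum_a|R_g(a)\cap S_0|$. Given the null arrays, the numbers $|R_g(a)\cap S_0|$ are fixed and $U$ is uniform. So $|R_g(U)\cap S_0|/\hat V_g$ has conditional mean at most one.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}

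Fix $G$ so large that $2e_G+3/G<1$ and that Condition~\ref{c:geom}(iv) applies if $b=0$. Condition~\ref{c:noise} gives $\Xi_j(0)=o_P(\sqrt{\log p})$. The intercepts play no role, since $\Pi\mathbf 1=0$.

\medskip\noindent\emph{Step 1: scores.}
For $j\in S_1$ we have $\|\Pi X_j^l\|/\sigma_j\ge\Delta_j(1-e_G-o(1))-\Xi_j(0)$ for every $l$. With $r_G=r(1-e_G)^2$, this gives
\begin{equation}\label{eq:sig}
Z_j\ge(L-1)r_G-o_P(1),\qquad Z_j+Y_j(U)\ge Lr_G-o_P(1).
\end{equation}
For $j\in S_0$, the event $Z_j+Y_j(a)\ge x$ implies that $\hat\sigma_j<(1-\delta)\sigma_j$ or $\Xi_j(a-U)^2\ge2x(1-\delta)^2\log p$. Condition on $U$, apply Condition~\ref{c:noise}, and let $\delta\downarrow0$. For $x\in[0,1)$ we obtain
\begin{equation}\label{eq:null}
\Pr(Z_j\ge x)\le\Pr\{Z_j+Y_j(a)\ge x\}\le p^{-x+o(1)} .
\end{equation}

\medskip\noindent\emph{Step 2: shift $p$-values.}
Let $j\in S_1$. By Condition~\ref{c:geom}(ii) and the triangle inequality,
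\begin{align*}
D_j(0)/\sigma_j&\le o(\Delta_j)+2\Xi_j(0),\\
D_j(c)/\sigma_j&\ge\Delta_j\|\Pi(v_j-\tau_cv_j)\|-o(\Delta_j)-\Xi_j(0)-\Xi_j(c).
\end{align*}
Fix $\delta>\zeta>0$. The event $E_j=\{\Xi_j(0)\le\zeta\Delta_j/4\}$ has probability tending to one. On $E_j$, for large $p$, a shift with $\|\Pi(v_j-\tau_cv_j)\|>\delta$ can satisfy $D_j(c)\le D_j(0)$ only if $\Xi_j(c)\ge(\delta-\zeta)\Delta_j$. Since $|\cA|\ge n/G^d$,
\begin{equation}\label{eq:pval}
\Ex(P_j;E_j)\le G^d\varphi_j(\delta)+p^{-\min\{r(\delta-\zeta)^2,\,1\}+o(1)} .
\end{equation}

If $b=0$, take $\zeta=\delta/2$, and let $p\to\infty$ and then $\delta\downarrow0$. Condition~\ref{c:geom}(iv) shows that $P_j\to0$ in probability.

If $b>0$, take $\delta=1-2e_G-2/G$ and $\zeta=1/G$. We have
\[
\|\Pi(v_j-\tau_cv_j)\|\ge\langle\Pi v_j,v_j-\tau_cv_j\rangle\ge1-\rho_j(c)-2\|v_j-\Pi v_j\| .
\]
For large $p$, every shift counted by $\varphi_j(\delta)$ therefore has $\rho_j(c)\ge1/G$. These shifts are distinct modulo $m$, so $\varphi_j(\delta)\le p^{-b+o(1)}$. The right side of \eqref{eq:pval} is then at most $p^{-b_G+o(1)}$, where
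\[
b_G=\min\{b,\ r(1-2e_G-3/G)^2,\ 1\}.
\]
In both cases, Markov's inequality gives
\begin{equation}\label{eq:pass}
\min_{j\in S_1}\Pr(P_j\le\alpha_h)\to1\qquad\text{if }h=0\text{ or }h/G<b_G .
\end{equation}

\medskip\noindent\emph{Step 3: the split procedure.}
Let $g\le G-1$ be the largest integer with $g/G<(L-1)r_G$, and let $h\le G-1$ be the largest integer allowed in \eqref{eq:pass}. As $G\to\infty$, the ratio $(g+h)/G$ tends to $\min\{(L-1)r,1\}+\min\{r,b,1\}$. This limit exceeds $\beta$, by the hypothesis and because $\beta<1$. Take $G$ so large that $(g+h)/G>\beta$.

By \eqref{eq:sig} and \eqref{eq:pass}, $\Ex|S_1\setminus R_{gh}|=o(s)$. By \eqref{eq:null},
\[
\alpha_h\Ex|C_g\cap S_0|\le p^{1-(g+h)/G+o(1)}=o(s).
\]
Hence $|R_{gh}\cap S_1|=s(1-o_P(1))$ and $\hat V_{gh}\le\alpha_0s+o_P(s)$. Since $\alpha_0=q_0/(2G^2)$, this candidate is accepted with probability tending to one. The power therefore tends to one.

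\medskip\noindent\emph{Step 4: the pooled procedure.}
For large $G$ there is $g\le G-1$ with $\beta<g/G<Lr_G$. As before, $|R_g\cap S_1|=s(1-o_P(1))$. By \eqref{eq:rank}, each gene in $S_1$ contributes at most $\alpha_0$ to $\hat V_g$. By \eqref{eq:null}, the total contribution of $S_0$ has mean at most $p^{1-g/G+o(1)}=o(s)$. So $R_g$ is accepted with probability tending to one. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We first record a deterministic inequality. For any sets $\hat S,S_1,J\subset[p]$,
\begin{equation}\label{eq:count}
\frac{|\hat S\cap S_1|}{|S_1|\vee1}\le\frac{|\hat S\setminus J|}{|\hat S|\vee1}+\min\Big\{1,\frac{2|J|}{|S_1|\vee1}\Big\}.
\end{equation}
Indeed, let $x=|(\hat S\cap S_1)\setminus J|$, so that $|\hat S\cap S_1|\le x+|J|$. The claim is clear if $x=0$. Otherwise it follows from
\[
\frac{|\hat S\setminus J|}{|\hat S|}\ge\frac{x}{x+|J|}\ge\frac{x}{|S_1|+|J|}\ge\frac{x-|J|}{|S_1|}.
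\]

\medskip\noindent\emph{Step 1: two nearly stationary laws.}
Define
\[
F_+=(1-\kappa)F_0+\kappa F',\qquad F_-=(1+\lambda)F_0-\lambda F' .
\]
By \eqref{eq:dom}, both are probability laws and $(1-\eta)F_+\le F_*$. Also $(1-\eta)F_-\le(1-\eta)(1+\lambda)F_0\le F_0$. Hence there are probability laws $\tilde F_+,\tilde F_-$ with
\begin{equation}\label{eq:repair}
(1-\eta)F_++\eta\tilde F_+=F_*,\qquad(1-\eta)F_-+\eta\tilde F_-=F_0 .
\end{equation}

\medskip\noindent\emph{Step 2: an exact mixture identity.}
This step matches moments between two priors, in the spirit of \citet{lepski1999}. The match is exact here because a product law is multilinear in its factors. Solving for $F_0$ and $F'$ gives
\[
(\kappa+\lambda)F_0=\lambda F_++\kappa F_-,\qquad(\kappa+\lambda)F'=(1+\lambda)F_+-(1-\kappa)F_- .
\]
Put $\varepsilon'=\varepsilon(1-\delta)^L$ and expand the tensor powers:
\begin{equation}\label{eq:identity}
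(1-\varepsilon)F_0^{\otimes L}+\varepsilon'F'^{\otimes L}=\sum_{t\in\{+,-\}^L}\pi_t\,F_{t_1}\otimes\dots\otimes F_{t_L}.
\end{equation}
If $t$ has $i$ minus signs, then
\[
(\kappa+\lambda)^L\pi_t=(1-\varepsilon)\kappa^i\lambda^{L-i}+(-1)^i\varepsilon'(1-\kappa)^i(1+\lambda)^{L-i}.
\]
This is positive for $i=0$. For $i\ge1$, the assumptions $\lambda\le\kappa$ and $\varepsilon\le2^{-L}\kappa\lambda^{L-1}$ give
\[
(1-\varepsilon)\kappa^i\lambda^{L-i}\ge\tfrac12\kappa\lambda^{L-1}\ge2^{L-1}\varepsilon\ge\varepsilon'(1+\lambda)^{L-i}.
\]
So all $\pi_t$ are nonnegative, and their sum is $1-\varepsilon+\varepsilon'$.

The rest of the two-groups law of a gene is $\varepsilon F_1^{\otimes L}-\varepsilon'F'^{\otimes L}$. This is a nonnegative combination of products of $F'$ and $F''$, each having at least one factor $F''$. Call these products exceptional.

\medskip\noindent\emph{Step 3: a family of laws in $\cM$.}
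Assign a type to each gene independently. The type is $t\in\{+,-\}^L$ with probability $\pi_t$. Otherwise it is an exceptional product, chosen with its weight in the combination above. Let $J$ be the set of exceptional genes.

For a fixed assignment of types, generate data as follows. Each slice has a switch, which is on with probability $1-\eta$, independently across slices. Given the switches, all the $X_j^l$ are independent. An exceptional gene follows its product law. A gene of type $t$ has law $F_{t_l}$ in slice $l$ if switch $l$ is on, and law $\tilde F_{t_l}$ if it is off.

The slices are independent, so this law belongs to $\cM$. By \eqref{eq:repair}, each gene outside $J$ has law $F_*$ or $F_0$ in every slice, and is therefore null. Validity gives
\[
\Ex\frac{|\hat S\setminus J|}{|\hat S|\vee1}\le q_0
\]
for every assignment of types, and hence also on average over the assignments.

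\medskip\noindent\emph{Step 4: conclusion.}
All switches are on with probability $(1-\eta)^L$, independently of the types. Conditionally on this event, \eqref{eq:identity} shows that $(X,J)$ has the same law as in the two-groups model, where $J$ now denotes the genes of $S_1$ with at least one slice drawn from $F''$. In that model, therefore,
\[
\Ex\frac{|\hat S\setminus J|}{|\hat S|\vee1}\le\frac{q_0}{(1-\eta)^L},\qquad
\Ex\frac{|J|}{|S_1|\vee1}\le1-(1-\delta)^L\le L\delta .
\]
Now apply \eqref{eq:count}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

Since $|S_1|/(\varepsilon p)\to1$ in probability, the positive statements follow by conditioning on $S_1$ and applying Theorem~\ref{thm:power} and Proposition~\ref{prop:cond}(a). For the negative statements, fix $\eta\in(0,1/2]$ and $\zeta>0$, and write $\rho(y)=\langle v,\tau_yv\rangle$. We first verify \eqref{eq:dom}.

\medskip\noindent\emph{A stationary field of patches.}
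Let $\psi$ equal the periodic extension of $\Delta v$ on $[2m]^d$, and zero elsewhere in $\Z^d$. Let $(\omega_y)_{y\in\Z^d}$ be i.i.d.\ Bernoulli variables with mean $\gamma=\eta/(3^dn)$, and let $\xi$ be independent standard Gaussian white noise. The field
\[
u\mapsto\sum_y\omega_y\psi(u+y)+\xi(u)
\]
is stationary, and its dependence has range less than $2m$. Let $F_{\rm patch}$ be its law on $W$.

Fewer than $3^dn$ of the $\omega_y$ affect $W$. They all vanish with probability at least $1-\eta$. A specified one is the only nonzero one with probability at least $\gamma(1-\eta)$. For $y\in\{0,\dots,m-1\}^d$, the corresponding patch restricted to $W$ is $\Delta\tau_yv$. Hence
\begin{equation}\label{eq:patch}
F_{\rm patch}\ge(1-\eta)(F_0+3^{-d}\eta Q),\qquad Q=n^{-1}\sum_{y\in W}N(\Delta\tau_yv,I).
\end{equation}

\medskip\noindent\emph{Likelihood ratios.}
Under $F_1$ write $x=\Delta v+\xi$. Then
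\[
\log\frac{dF_1}{dF_0}(x)=\Delta^2/2+\Delta\langle v,\xi\rangle=(r+o_P(1))\log p .
\]
Choose $\theta\in(0,1)$ with $2r(1-\theta)<\zeta$. Let $H=\{y\in W:\rho(y)\ge\theta\}$, and let $\bar v$ be the average of $\tau_yv-v$ over $H$, so that $\|\bar v\|\le2$. Keeping only the terms in $H$ and using Jensen's inequality,
\[
\frac{dQ}{dF_1}(x)=\frac1n\sum_{y\in W}e^{\Delta\langle\tau_yv-v,\xi\rangle-\Delta^2(1-\rho(y))}
\ge\frac{|H|}{n}e^{\Delta\langle\bar v,\xi\rangle-\Delta^2(1-\theta)}=p^{-b-2r(1-\theta)+o_P(1)} .
\]
Thus the event $E=\{dF_1/dF_0\le p^{r+\zeta},\ dF_1/dQ\le p^{b+\zeta}\}$ has $\delta:=F_1(E^c)\to0$. Let $F'$ and $F''$ be $F_1$ conditioned on $E$ and on $E^c$. For large $p$,
\[
F'\le2p^{r+\zeta}F_0,\qquad F'\le2p^{b+\zeta}Q .
\]
Set $\lambda=p^{-r-2\zeta}$ and $\kappa=p^{-\min(r,b)-2\zeta}$. For large $p$ we have $\lambda\le\kappa\le\eta$ and $\lambda F'\le\eta F_0$. If $b<r$, then $\kappa F'\le3^{-d}\eta Q$ for large $p$, and \eqref{eq:patch} gives \eqref{eq:dom} with $F_*=F_{\rm patch}$. If $b\ge r$, then $\kappa=\lambda$, and \eqref{eq:dom} holds with $F_*=F_0$.

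\medskip\noindent\emph{Part (a).}
Choose $\zeta$ with $(L-1)r+\min(r,b)+2L\zeta<\beta$. Then $\varepsilon\le2^{-L}\kappa\lambda^{L-1}$ for large $p$. Theorem~\ref{thm:lower} gives $\limsup{\rm Power}\le q_0(1-\eta)^{-L}$. Let $\eta\downarrow0$.

\medskip\noindent\emph{Part (b).}
The oracle boundary is classical, and we include a proof in the form needed here. Let $\ell_j$ be the likelihood ratio of $F_1^{\otimes L}$ to $F_0^{\otimes L}$ for gene $j$, and let $J=\{j:\ell_j>\eta/\varepsilon\}$. Since $Lr<\beta$, a gene of $S_1$ belongs to $J$ with some probability $\delta_p\to0$. By a change of measure, a null gene does so with probability at most $\delta_p\varepsilon/\eta$. Thus $\Ex|J|=o(\varepsilon p)$.

For large $p$, a gene outside $J$ is null with posterior probability at least $(1-\varepsilon)/(1-\varepsilon+\eta)\ge1-2\eta$. Hence
\[
(1-2\eta)\,\Ex\frac{|\hat S\setminus J|}{|\hat S|\vee1}\le q_0 .
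\]
Apply \eqref{eq:count}, and let $p\to\infty$ and then $\eta\downarrow0$.

\medskip\noindent\emph{Part (c).}
Take $\eta=1/2$, and choose $\zeta$ with $L\min(r,b)+2L\zeta<\beta$. By \eqref{eq:dom}, $F'^{\otimes L}\le(2/\kappa)^LF_*^{\otimes L}$. Fix $K>2$. The $p$-values are valid under $F_*^{\otimes L}$, so a gene of $S_1$ has $p$-value at most $K\varepsilon$ with probability at most
\[
L\delta+(2/\kappa)^LK\varepsilon=o(1).
\]
If BH makes at most $K\varepsilon p$ rejections, every rejected $p$-value is at most $K\varepsilon$. This event therefore contributes $o(1)$ to the power.

If BH makes more rejections and $|S_1|\le2\varepsilon p$, its false discovery proportion is at least $1-2/K$. The $p$-values are independent given $S_1$, so the FDR is at most $q_0$ \citep{bh1995}. More than $K\varepsilon p$ rejections thus occur with probability at most $q_0/(1-2/K)+o(1)$. Let $K\to\infty$. \qed

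\section{Proof of Proposition~\ref{prop:cond}}

\noindent\emph{Noise.}
The variable $\Xi_j(c)$ is the norm of the projection of $\xi_j=(\xi_j^l)_{l\le L}$ onto a space of dimension at most $LM$. For fixed $\delta\in(0,1)$, the unit sphere of that space has a $\delta$-net of size at most $(3/\delta)^{LM}=p^{o(1)}$. Moreover $(1-\delta)\Xi_j(c)$ is at most the maximum of $\langle z,\xi_j\rangle$ over the net. For the first bound in Condition~\ref{c:noise}, it therefore suffices to prove
\[
\Pr\{\langle z,\xi_j\rangle\ge\sqrt{2x\log p}\}\le p^{-x+o(1)}
\]
for $x\in(0,1]$, uniformly over unit vectors $z$ in the space. In case (a) this is the Gaussian tail bound.

In case (b), $\|z\|_\infty\le p^{-c_1/2}$. Replace by zero the entries of $\xi_j$ that exceed $p^{c_1/4}$ in absolute value. For large $\nu$, this changes the sum with probability $O(np^{-c_1\nu/4})=O(p^{-1})$, and changes its mean by $O(n^{1/2}p^{-c_1(\nu-1)/4})=o(1)$. The centered summands are bounded by $2p^{-c_1/4}$ and have total variance at most $1+o(1)$. Bernstein's inequality gives the claim.

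For the scale, $\hat\sigma_j/\sigma_j$ differs from the sample standard deviation of $\xi_j^1$ by $O(\Delta_j/\sqrt n)=o(1)$ whenever the sample variance is nonzero. Apply Rosenthal's inequality to the entries of $\xi_j^1$ and to their squares. It bounds the probability that this standard deviation differs from one by a fixed amount by $O(n^{-\nu/4})=O(p^{-1})$.

\medskip\noindent\emph{Example~\ref{ex:region}.}
Identify a vector $v\in\R^W$ with the step function $x\mapsto\sqrt n\,v(\lceil mx\rceil)$ on $(0,1]^d$. The centered, unit-norm functions that are constant on the domains of a slice form a compact subset of $L^2$. By Jordan measurability, any sequence of patterns has a subsequence converging in $L^2$ to such a function $f$. It is enough to verify the conditions along these subsequences.

Translation is continuous in $L^2$ of the torus. Hence $\rho_j(c)\ge\theta$ whenever $|c|/m$ is below a positive constant and $p$ is large, which gives (i) with $b=0$.

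Let $\Gamma$ restrict a function to $I=[1/G,1-1/G]^d$ and center it there. The mesh of the grid tends to zero, so $\Pi\to\Gamma$ strongly, and thus uniformly on compact sets. Since $\Gamma$ tends strongly to the identity as $G\to\infty$, (iii) follows. It also follows that, uniformly in $|c|_\infty\le k$,
\[
\|\Pi(v_j-\tau_cv_j)\|=\|\Gamma\{f-f(\cdot+c/m)\}\|+o(1).
\]
The norm on the right is continuous in $c/m$. So (iv) holds provided that the set $T$ of $t\in[-1/G,1/G]^d$ for which $f(\cdot+t)-f$ is a.e.\ constant on $I$ has measure zero.

Suppose that $T$ has positive measure. By Steinhaus's theorem, $T-T$ contains a neighborhood of zero. Then $f(\cdot+t)-f$ is a.e.\ constant on $I'=[2/G,1-2/G]^d$ for all small $t$. The constant tends to zero with $t$ and has only finitely many possible values, so it vanishes for small $t$. Thus $f$ is a.e.\ constant on $I'$. This is impossible once $G$ is so large that $I'$ meets every domain in positive volume.

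\medskip\noindent\emph{Example~\ref{ex:layer}.}
Since $|\Lambda|=o(n)$, each pattern is within $o(1)$ in norm of $\pm\mathbf 1_\Lambda/\sqrt{|\Lambda|}$. The assumption on the cells gives $e_G=0$ for $G\ge5$. Also
\[
\rho_j(c)=|\Lambda\cap(\Lambda-c)|/|\Lambda|+o(1),
\]
where the shift is taken modulo $m$.

For a shift in the plane, this overlap fraction is at least $1-C(|c|+1)/w$. It is also at most $C\sqrt{w/|c|}$. To see the latter, thicken the annulus by a constant and consider a circle inside it with the same center. A point of this circle lies in the shifted annulus only if the cosine of its angle with $c$ belongs to an interval of length $O(w/|c|)$. Such angles have measure $O(\sqrt{w/|c|})$.

For $|c|_\infty\le m/2$, wrapping adds a bounded number of planar shifts of length at least $m/2$, and these contribute $o(1)$. For fixed $\theta\in(0,1)$, the number of shifts with $\rho_j(c)\ge\theta$ is therefore of exact order $w^2$. Since $w^2/n=p^{-b+o(1)}$, this proves (i). \qed

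\end{document}
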